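# Decentralized Zeroth-Order Bilevel Optimization: Removing the Model Dimension from the Query Complexity under a Hessian Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a regularization strength or a set of example weights is a bilevel problem: each setting is judged by the model trained under it. When agents can only evaluate losses, the best known query bounds are linear in the number $q$ of model parameters, and recovering the trained model does require $\Omega(q)$ evaluations. We show that tuning can be much cheaper.

We consider smooth problems with $p$ upper-level variables, a strongly convex lower level with bounded solutions, and an oracle that can reuse a sample. Suppose the lower objective is a known ridge term plus sample losses whose Hessians in the model have trace norm $O(r)$, and the upper objective obeys the same bound. Then $O((p+r)\epsilon^{-2})$ function values bring the expected squared hypergradient norm below $\epsilon$, for every $q$. No fixed low-dimensional subspace is assumed. With shared randomness, agents exchange only scalar finite differences, in $O(D\epsilon^{-1}\log(1/\epsilon))$ rounds on a graph of diameter $D$.

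We also prove that $\Omega(r\epsilon^{-2})$ values are necessary, even without noise, when $p\gtrsim\epsilon^{-3/2}\log(r/\epsilon)$ and $q\ge r\epsilon^{-3/2}$. Together with a known single-level bound, this gives minimax complexity $\Theta((p+r)\epsilon^{-2})$ in that range. If the samples are smoother and the trace bound holds jointly in both variables, $O(r\epsilon^{-5/2})$ values suffice, independently of both $p$ and $q$.

## 1 Introduction

Several institutions may wish to train one classifier on their separate data and to select its hyperparameters by validation. Training is the lower level of a bilevel problem, and selection is the upper level. If the institutions' software returns only loss values, both levels must be solved by zeroth-order methods.

Anonymous (2027) introduced DZBO for this setting and proved that $O(\epsilon^{-3})$ queries per agent and communication rounds suffice. The constants depend on the dimensions, and the reported experiments deteriorate as the dimension grows. That paper lists dimension dependence among its limitations. The best centralized bound is $O((p+q)\epsilon^{-2})$ (Aghasi et al., 2025; Rando & Vaiter, 2026). Even with one hyperparameter, it charges for every model parameter.

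In single-level optimization, the Hessian trace can replace the dimension (Malladi et al., 2023; Yue et al., 2023). This does not help directly at the lower level, because a $\lambda$-strongly convex function on $\mathbb R^q$ has Hessian trace at least $\lambda q$. The obstacle is real: approximating the lower-level solution takes $\Omega(q)$ queries even for a linear loss plus a ridge term. A cheaper method must therefore compute hypergradients at models that are far from the trained model.

Our method does this. Its lower iterate equals the exact solution, plus a small error, plus isotropic noise whose norm can grow with $q$. Three difficulties arise. First, the hypergradient involves second derivatives, and their Lipschitz continuity says nothing useful over such distances. Second, the directions of large curvature can change from point to point. Third, the upper variable is computed from the same noise and could adapt to it.

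The question we answer is: *How many function values does it take to tune a model when there are too few to recover it?*

### 1.1 Main Contributions

The results use the assumptions of Section 3, with the regularity constant fixed.

- **A query bound independent of the model dimension.** A total of $O((p+r)\epsilon^{-2})$ values suffices, where $r$ bounds the trace norm of the loss Hessians in the model (Theorem 5.4). One can always take $r\le 2q$. For logistic and softmax losses on normalized features, $r=1$. Communication is also independent of $q$.
- **A matching lower bound.** For sufficiently large $p$ and $q$, every randomized method needs $\Omega(r\epsilon^{-2})$ exact values (Theorem 5.7). This identifies the minimax rate in that range. It also shows that no weaker Schatten norm can replace the trace norm (Corollary 5.9).
- **Removal of both dimensions.** Under a joint trace bound and additional sample smoothness, $O(r\epsilon^{-5/2})$ values suffice for all $p$ and $q$ (Theorem 5.6).

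## 2 Related Work

**Zeroth-order bilevel optimization.** Table 1 lists methods that use only function values at both levels. Their analyses control the distance to the lower-level solution. Our six-point stencil adapts the direct product estimator of Anonymous (2027). Bi-ZOL (Jiang & Bolognani, 2026) can avoid explicit dependence on the response dimension, but its oracle returns the lower-level response itself.

**Table 1.** Total function values needed for $\mathbb E\|\nabla\Phi\|^2\le\epsilon$. Assumptions differ and are compared in Section 3.

| Method | Decentralized | Function values |
|---|---|---|
| ZDSBA (Aghasi & Ghadimi, 2025) | no | $\widetilde O((p+q)^4\epsilon^{-3})$ |
| Aghasi et al. (2025); Rando & Vaiter (2026) | no | $O((p+q)\epsilon^{-2})$ |
| DZBO with $n$ agents | yes | $O(n\epsilon^{-3})$ for fixed $p,q$ and network |
| Theorem 5.4 | yes | $O((p+r)\epsilon^{-2})$ |
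| Theorem 5.6, with Assumption 3.5 | yes | $O(r\epsilon^{-5/2})$ |

**Effective dimension.** Malladi et al. (2023) and Yue et al. (2023) obtain single-level rates from the Hessian spectrum, and arXiv:2612.06907 does so under a pointwise trace-norm bound. Freund et al. (2022) separate a Gaussian prior from the loss to obtain dimension-free Langevin bounds. Our exact treatment of the ridge term follows the same principle. For linear models, it is known that prediction and risk estimation can be easier than parameter recovery (Maillard & Munos, 2009; Kong & Valiant, 2018). We establish such a separation for hypergradients of general smooth losses.

**Algorithmic tools.** We use the recursive momentum of Cutkosky & Orabona (2019), the shared random directions of Salimans et al. (2017), and symmetric differences analyzed through concentration, as in Shamir (2017). Appendix B uses the penalty function of Kwon et al. (2023) and Chen et al. (2025) as a potential.

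**Lower bounds.** Randomly rotated chains come from Carmon et al. (2020). Xia & Yuan (2026) prove the single-level bound $\Omega(p\epsilon^{-2})$. They attach a second hidden direction to each stage and simulate the oracle from the completed stages, as we do. First-order bilevel lower bounds appear in Kwon et al. (2024) and Gu et al. (2026); the former confines information to a neighborhood of the lower solution. In our construction, each stage requires learning a new lower-level direction, at a cost set by the trace bound.

## 3 Problem Formulation and Preliminaries

**Bilevel objective.** Agent $i\in\{1,\dots,n\}$ can evaluate sample functions $F_i(x,y;\phi_i)$ and $G_i(x,y;\xi_i)$, where $x\in\mathbb R^p$ and $y\in\mathbb R^q$. Let $\omega=(i,\phi_i,\xi_i)$ with $i$ uniform. Write $z=(x,y)$, and denote the resulting samples by $F(z;\omega)$ and $G(z;\omega)$. Their values are integrable, with means $f$ and $g$. Set
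$$y^*(x)=\arg\min_y g(x,y),\qquad \Phi(x)=f(x,y^*(x)).$$
Starting from $x_0=0$, we seek $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. A query returns one exact sample value. Our algorithms use each sample for at most six queries.

**Network and standing assumptions.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms. Fix $L\ge2$. Constants $C,c>0$, including those in order notation, depend only on $L$.

**Assumption 3.1 (Network).** The communication graph is connected, undirected and has diameter $D$. The agents share a source of random numbers.

**Assumption 3.2 (Population regularity).** The function $g$ is $C^2$ and $L^{-1}$-strongly convex in $y$. The maps $\nabla f$, $H:=\nabla^2_{yy}g$ and $J:=\nabla^2_{xy}g$ are $L$-Lipschitz. Moreover, $\|\nabla f\|\le L$, $\|y^*(x)\|\le L$ for all $x$, and $\Phi(0)-\inf\Phi\le L$.

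**Assumption 3.3 (Samples).** Each $F(\cdot;\omega)$ is locally Lipschitz, and $\mathbb E\|\nabla F(z;\omega)\|^2\le L^2$ for almost every $z$. Each $G(\cdot;\omega)$ is $C^2$, with $\|\nabla^2_{yy}G\|\le L$ and $\|\nabla^2_{xy}G\|\le L$. For every $x$, $\mathbb E\|\nabla_yG(x,y^*(x);\omega)\|^2\le L^2$.

**Assumption 3.4 (Trace bound).** There are known $\lambda\in[1/L,L]$ and $r\ge1$ such that the loss $\ell(z;\omega):=G(z;\omega)-\frac\lambda2\|y\|^2$ and the upper objective satisfy
$$\|\nabla^2_{yy}\ell(z;\omega)\|_*\le Lr,\qquad \|\nabla^2_{yy}f(z)\|_*\le Lr.$$
The second bound is required for every $x$ and almost every $y$.

Given Assumptions 3.2 and 3.3, Assumption 3.4 always holds with $r=2q$. It places no restriction on eigenvectors.

Relative to Anonymous (2027), we add shared randomness and bounded lower solutions, and we bound sample Hessians surely instead of in mean square. We need strong convexity only of the aggregate. The $O((p+q)\epsilon^{-2})$ results in Table 1 allow unbounded lower solutions but assume Lipschitz sample Hessians. We use that kind of smoothness only in Theorem 5.6, through the next assumption.

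**Assumption 3.5 (Joint trace bound).** Each $\nabla F(\cdot;\omega)$ is $L$-Lipschitz, and $f$ is $C^2$. The full Hessians $\nabla^2\ell(\cdot;\omega)$ are $L$-Lipschitz and have spectral norm at most $L$. Both $\nabla^2\ell(z;\omega)$ and $\nabla^2f(z)$ have trace norm at most $Lr$.

**Notation.** Let $m=p+q$, $d=p+r$ and $\delta=\sqrt\epsilon$. Let $M(z;\omega)\in\mathbb R^{m\times q}$ be the Jacobian of $y\mapsto\nabla\ell(x,y;\omega)$. Omitting $\omega$ denotes the mean, so $M(z)$ has blocks $J$ and $H-\lambda I$. The assumptions give
$$\|M(z;\omega)\|\le3L,\qquad \|M(z;\omega)\|_*\le Ld,\qquad \|\partial_y\nabla f\|_*\le Ld.\tag{1}$$
Define
$$v^\circ(z)=H(z)^{-1}\nabla_yf(z),\qquad \mathcal H(z)=\nabla_xf(z)-J(z)v^\circ(z),\qquad v^*(x)=v^\circ(x,y^*(x)).$$
Then $\nabla\Phi(x)=\mathcal H(x,y^*(x))$, $\|v^\circ\|\le L^2$, and $\|\mathcal H\|\le B:=L+L^3$. The maps $y^*$, $v^*$ and $\nabla\Phi$ are $C$-Lipschitz by the standard argument of Ghadimi & Wang (2018).

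## 4 Decentralized Tuning with a Noisy Model

For a random function $\psi(w;\omega)$, we estimate the mean gradient at $w=0$ by
$$\widehat\nabla_b\psi=\frac1b\sum_{j=1}^b\frac{\psi(\mu u_j;\omega_j)-\psi(-\mu u_j;\omega_j)}{2\mu}\,u_j,\tag{2}$$
using independent samples $\omega_j$ and standard Gaussian directions $u_j$.

The directions and the agent indices come from the shared randomness. The selected agent computes the scalar quotient and floods it through the graph. After $D$ rounds, every agent can form (2). All agents therefore hold identical iterates.

Set
$$\beta=1/L,\qquad \rho=1-L^{-2},\qquad \mu=\epsilon/m^2,\qquad \nu=\mu/m,\qquad K=\lceil1/\epsilon\rceil.$$
Let $N$ be the least integer with $\rho^N\le\epsilon$, so that $\rho^N\ge\epsilon/2$. For a batch size $b$, put $b_j=\lceil b\rho^{N-j}\rceil$. Note that $\|I-\beta H\|\le\rho$ and $0\le1-\beta\lambda\le\rho$.

### 4.1 Sensitivity Estimation

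For $v\in\mathbb R^q$, let $\hat v=(0,v/\|v\|)\in\mathbb R^m$, with $\hat v=0$ if $v=0$. For $w\in\mathbb R^m$, define
$$\chi_{z,v}(w;\omega)=F(z+w;\omega)-\frac{\|v\|}{\nu}\big[\ell(z+w+\nu\hat v;\omega)-\ell(z+w;\omega)\big].$$
Its mean gradient at zero approximates $\nabla f(z)-M(z)v$. Subscripts $x$ and $y$ denote blocks.

> **Algorithm 1 (Sensitivity estimate at $z$ with batch size $b$).**
>
> 1. Set $v_0=0$.
> 2. For $j=0,\dots,N-1$, set $v_{j+1}=(1-\beta\lambda)v_j+\beta\,(\widehat\nabla_{b_j}\chi_{z,v_j})_y$.
> 3. Return $h=(\widehat\nabla_b\chi_{z,v_N})_x$.

### 4.2 Outer Updates and the Complete Algorithm

The lower update tracks the gradient of the loss and applies the ridge term exactly. For $w\in\mathbb R^q$, let
$$\psi_k(w;\omega)=\ell(x_k,y_k+w;\omega)-(1-\delta)\,\ell(x_{k-1},y_{k-1}+w;\omega),$$
with the second term omitted at $k=0$.

> **Algorithm 2.** Set $b=\lceil C_bd/\epsilon\rceil$, $x_0=0$, $y_0=0$ and $a_{-1}=0$. For $k=0,\dots,K-1$:
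>
> 1. Set $a_k=(1-\delta)a_{k-1}+\widehat\nabla_b\psi_k$.
> 2. Run Algorithm 1 at $(x_k,y_k)$. Let $h_k$ be the projection of its output onto the ball of radius $B$.
> 3. Set $y_{k+1}=(1-\beta\lambda)y_k-\beta a_k$ and $x_{k+1}=x_k-\alpha h_k$.
>
> Return $(\hat x,\hat y)=(x_k,y_k)$ for a uniformly random $k<K$.

## 5 Convergence Analysis

In Sections 5.1 and 5.2, Assumptions 3.1–3.4 hold. The constant $C_b$ is sufficiently large, the constant $\alpha>0$ is sufficiently small, and $\epsilon\le\epsilon_0$. All three constants depend only on $L$.

### 5.1 Approximation Error Bounds

We measure a model by the derivatives the algorithm uses. For $z=(x,y^*(x)+w)$, define
$$\Psi(x,w)=\big(\nabla_y\ell(z;\cdot),\ \nabla f(z),\ M(z)v^*(x)\big),\qquad e(x,w)=\|\Psi(x,w)-\Psi(x,0)\|.$$
The first component carries the $L^2$ norm over $\omega$. Both $\Psi$ and $e$ are $C$-Lipschitz in $(x,w)$.

**Lemma 5.1 (Stability under isotropic noise).** *For all $x,y,w$ and $s\ge0$, with $Z\sim\mathcal N(0,I_q)$,*
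$$\|\mathcal H(x,y)-\nabla\Phi(x)\|\le C\,e(x,y-y^*(x)),\tag{3}$$
$$\mathbb E\|\Psi(x,w+\sqrt sZ)-\Psi(x,w)\|^2\le C\big(ds+(ds)^{2/3}\big).\tag{4}$$

Thus a variance of $\delta^3/d$ per coordinate is harmless, although the noise then has mean squared norm $q\delta^3/d$. The next lemma allows both the variance and the upper variable to depend on the noise.

**Lemma 5.2 (Adaptive noise).** *Let $W=\sum_js_jZ_j$ be a finite sum. Relative to some filtration, suppose each scalar $s_j$ is known before step $j$, and $Z_j\sim\mathcal N(0,I_q)$ is drawn at step $j$ independently of the past. Suppose $T:=\sum_js_j^2\le L^2/\epsilon$. Then every random $X$ with $\|X\|\le B/\epsilon$, however it depends on $W$, satisfies*
$$\mathbb E\,e(X,W)^2\le C\big(\epsilon+d\,\mathbb ET/\delta\big).$$

**Theorem 5.3 (Sensitivity estimate).** *If $b\ge C_bd/\epsilon$, then at every $z$ the output of Algorithm 1 satisfies $\mathbb E\|h-\mathcal H(z)\|^2\le C\epsilon$.*

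### 5.2 Outer Convergence and Resource Complexity

**Theorem 5.4 (Independence of the model dimension).** *Under Assumptions 3.1–3.4, Algorithm 2 satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x_k)\|^2\le C\epsilon.$$
*Moreover, $\mathbb E\min\{1,\langle u,\hat y-y^*(\hat x)\rangle^2\}\le C\epsilon$ for every fixed unit vector $u\in\mathbb R^q$.*

For a linear predictor, the second statement says that the returned model is likely to score any fixed test input almost as the exact model does.

**Corollary 5.5 (Resources).** *Under Assumptions 3.1–3.4, accuracy $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ is attained with $O((p+r)\epsilon^{-2})$ queries in total. Each agent makes a $1/n$ share in expectation. The method uses $O(D\epsilon^{-1}\log(1/\epsilon))$ rounds, and each edge carries $O((p+r)\epsilon^{-2})$ scalars.*

**Theorem 5.6 (Independence of both dimensions).** *Under Assumptions 3.1–3.5, the method of Appendix B attains $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ with $O(r\epsilon^{-5/2})$ queries in total and $O(D\epsilon^{-1}\log(1/\epsilon))$ rounds.*

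### 5.3 Lower Bounds

The following bounds hold for all randomized adaptive algorithms with a fixed query budget. They apply to every network, since all agents can be given the same functions.

**Theorem 5.7 (Cost of the trace bound).** *There are absolute constants $L_0,c,C$ with the following property. Let $L\ge L_0$, $r\ge1$, $\epsilon\le c$ and $p\ge C\epsilon^{-3/2}\log(r/\epsilon)$. An algorithm attaining $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ on all noiseless instances of Assumptions 3.2–3.4 needs at least*
$$c\min\{r\epsilon^{-2},\ q\epsilon^{-1/2}\}$$
*queries.*

For comparison, we record the folklore cost of recovering the model.

**Proposition 5.8.** *Consider $g(x,y)=\frac12\|y\|^2-\langle a,y\rangle$ with $\|a\|=1$, for which $r=1$ is admissible. For every algorithm making $Q$ queries to $g$, some $a$ gives $\mathbb E\|\hat y-y^*\|^2\ge1-(Q+1)/q$.*

**Corollary 5.9 (Minimax complexity).** *Under the conditions of Theorem 5.7, suppose also that $q\ge r\epsilon^{-3/2}$. The minimax total query complexity under Assumptions 3.1–3.4 is*
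$$\Theta\big((p+r)\epsilon^{-2}\big).$$
*Suppose instead that the two Hessians in Assumption 3.4 are bounded by $L$ in the Schatten $s$-norm, where $1\le s<\infty$. Then the same statement holds with $r=q^{1-1/s}$.*

## 6 Examples

Features have norm at most one in these examples, and the regularization constants are fixed.

**Regularization strength.** Consider logistic regression with weights $w$ and penalty $\|w\|^2/(2\vartheta(x)^2)$, where $x\in\mathbb R$. Let $\vartheta$ be $C^2$, with bounded first and second derivatives and values in a compact subset of $(0,\infty)$. Validate with the squared error of the predicted probability.

Substitute $w=\vartheta(x)y$, and let $s=\vartheta(x)\langle a,y\rangle$ be the signed score. Then $\lambda=1$, $\ell=\log(1+e^{-s})$ and $F=(1+e^s)^{-2}$. The sample Hessians in $y$ have rank at most one. The factors of $s$ created by differentiating $\nabla_y\ell$ or $F$ in $x$ multiply exponentially decaying functions. Hence Assumptions 3.2–3.4 hold with $p=r=1$, and $O(\epsilon^{-2})$ values suffice for any number of features.

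**Data hyper-cleaning.** Here $\ell$ is a softmax cross-entropy loss multiplied by a sigmoid of one coordinate of $x$, and $F$ is a cross-entropy loss. For class probabilities $\pi$, the cross-entropy Hessian is $(\operatorname{diag}\pi-\pi\pi^\top)\otimes aa^\top$. It is positive semidefinite with trace at most one. Thus $O(p\epsilon^{-2})$ values suffice, independently of the numbers of features and classes.

**Learning the center of a ridge penalty.** Take logistic losses at both levels and the penalty $\frac\lambda2\|w-x\|^2$, so that $p=q$. With $y=w-x$, each loss is a function of $\langle a,x+y\rangle$. Assumption 3.5 holds with $r=1$, and $O(\epsilon^{-5/2})$ values suffice in every dimension.

## 7 Conclusion

Under the stated assumptions, the trace norm of the loss Hessians replaces the model dimension in the query and communication costs of zeroth-order bilevel optimization. The resulting query bound is optimal for sufficiently large $p$ and $q$. It is possible because the large part of the zeroth-order estimation error is isotropic, and the hypergradient is insensitive to such error.

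## References

A. Aghasi and S. Ghadimi. Fully zeroth-order bilevel programming via Gaussian smoothing. *JOTA*, 205, 2025.

A. Aghasi, J. Kwon, and S. Ghadimi. Optimal zeroth-order bilevel optimization. arXiv:2510.03646, 2025.

Anonymous. Decentralized zeroth-order gradient tracking for bilevel optimization. Submission to *ICLR*, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Y. Freund, Y.-A. Ma, and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *JMLR*, 2022.

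S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

Z. Jiang and S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.

O.-A. Maillard and R. Munos. Compressed least-squares regression. *NeurIPS*, 2009.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

M. Rando and S. Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836, 2026.

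*Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions.* arXiv:2612.06907, 2026.

T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

## A Technical Lemmas and Convergence Proofs

We use two facts about a standard Gaussian vector $Z$ (Boucheron et al., 2013):

- **Poincaré inequality.** For locally Lipschitz $\varphi$, $\operatorname{Var}\varphi(Z)\le\mathbb E\|\nabla\varphi(Z)\|^2$.
- **Concentration.** For $1$-Lipschitz $\varphi$, $\Pr(\varphi(Z)>\mathbb E\varphi(Z)+t)\le e^{-t^2/2}$.

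### A.1 Gaussian Perturbations

**Lemma A.1.** *Let $\varphi(x,y)$ have a $\Lambda$-Lipschitz gradient; the variable $x$ may be absent. Suppose $\|\partial_y\nabla\varphi\|_*\le\tau$ for every $x$ and almost every $y$. Then*
$$|\mathbb E\varphi(x,y+\sqrt sZ)-\varphi(x,y)|\le\frac{\tau s}2,\qquad \mathbb E\|\nabla\varphi(x,y+\sqrt sZ)-\nabla\varphi(x,y)\|^2\le5\Lambda\tau s.$$

*Proof.* Let $\varphi_s(x,y)=\mathbb E\varphi(x,y+\sqrt sZ)$. Gaussian integration by parts gives
$$\partial_s\varphi_s=\tfrac12\mathbb E\operatorname{tr}\nabla^2_{yy}\varphi(x,y+\sqrt sZ),$$
which proves the first bound.

The function $\varphi_s-\varphi$ therefore has oscillation at most $\tau s$, and its gradient is $2\Lambda$-Lipschitz. A gradient step of size $1/(2\Lambda)$ decreases it by at least $\|\nabla\varphi_s-\nabla\varphi\|^2/(4\Lambda)$. Hence $\|\nabla\varphi_s-\nabla\varphi\|^2\le4\Lambda\tau s$.

By the Poincaré inequality in each coordinate, the variance of $\nabla\varphi(x,y+\sqrt sZ)$ is at most $s\,\mathbb E\|\partial_y\nabla\varphi\|_F^2\le\Lambda\tau s$. Add the squared bias and the variance. ∎

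**Proof of Lemma 5.1.** A star denotes evaluation at $(x,y^*(x))$. The identities
$$v^\circ-v^*=H^{-1}\big[\nabla_yf-\nabla_yf^*-(H-H^*)v^*\big],$$
$$\mathcal H-\nabla\Phi=\nabla_xf-\nabla_xf^*-(J-J^*)v^*-J(v^\circ-v^*)$$
give (3).

For (4), apply Lemma A.1 to each $\ell(x,\cdot\,;\omega)$ and to $f$. By (1), the first two components of $\Psi$ contribute at most $Cds$.

For the third component, fix a unit vector $u\in\mathbb R^q$ and $t>0$, and put
$$\varphi(x,y)=\frac{\ell(x,y+tu)-\ell(x,y)}t.$$
Then $\nabla\varphi(x,y)=\int_0^1M(x,y+\theta tu)u\,d\theta$. This map is $2L$-Lipschitz and lies within $Lt$ of $M(x,y)u$. Also,
$$\partial_y\nabla\varphi=\frac{M(x,y+tu)-M(x,y)}t$$
has trace norm at most $2Ld/t$. Lemma A.1 gives
$$\mathbb E\|[M(x,y+\sqrt sZ)-M(x,y)]u\|^2\le C(t^2+ds/t).$$
Take $t=(ds)^{1/3}$ and $u$ parallel to $v^*(x)$. ∎

**Proof of Lemma 5.2.** We round the variance up to a grid, compare with exact Gaussians, and take a union bound.

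*Rounding.* Let $S=\delta^3/d$ and $\iota=\lfloor T/S\rfloor+1$. Then $\iota\le\iota_{\max}\le Cd/\delta^5$ for a deterministic integer $\iota_{\max}$. Let $Z'$ be a standard Gaussian independent of everything else, and set $W'=W+\sqrt{\iota S-T}\,Z'$. Applying (4) conditionally on $(X,W,T)$ gives
$$\mathbb E\|\Psi(X,W')-\Psi(X,W)\|^2\le C\epsilon.\tag{5}$$

*Exact Gaussians.* For $i\le\iota_{\max}$, put $s_j^{(i)}=s_j\mathbf 1\{\sum_{l\le j}s_l^2\le iS\}$ and
$$W^{(i)}=\sum_js_j^{(i)}Z_j+\Big(iS-\sum_j(s_j^{(i)})^2\Big)^{1/2}Z'.$$
Each coefficient is known before its Gaussian is drawn, and the squares of the coefficients sum to $iS$. Successive conditioning gives
$$\mathbb E\exp\big(\langle u,W^{(i)}\rangle-iS\|u\|^2/2\big)=1\quad\text{for every }u.$$
Thus $W^{(i)}\sim\mathcal N(0,iS\,I_q)$. Moreover, $W'=W^{(\iota)}$.

*Union bound.* Choose $C_1$ so that $e$ is $C_1$-Lipschitz and, by (4), $\mathbb Ee(x,W^{(i)})\le C_1\sqrt i\,\delta$. For fixed $x$, concentration gives
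$$\Pr\big(e(x,W^{(i)})>C_1\sqrt i\,\delta(1+t)\big)\le e^{-t^2d/(2\delta)}.$$
Take a $\delta$-net of the ball of radius $B/\epsilon$ with at most $(1+2B/\delta^3)^p$ points. Let $\Xi$ be the maximum of $e(x,W^{(i)})/(C_1\sqrt i\,\delta)$ over net points $x$ and indices $i\le\iota_{\max}$.

Since $d\ge p$, there are at most $e^{C_2d/\delta}$ such pairs. Hence
$$\Pr(\Xi>1+t)\le e^{-t^2d/(4\delta)}\qquad\text{for }t\ge t_0:=2+2\sqrt{C_2}.$$
Splitting according to whether $\Xi\le1+t_0$, we obtain
$$\mathbb E[\iota\,\Xi^2]\le(1+t_0)^2\,\mathbb E\iota+C\iota_{\max}e^{-d/\delta}\le C\,\mathbb E\iota.$$
Moving $X$ to its nearest net point gives $\mathbb Ee(X,W')^2\le C\epsilon\,\mathbb E\iota$. Combine this with (5) and $\epsilon\,\mathbb E\iota\le\epsilon+d\,\mathbb ET/\delta$. ∎

### A.2 Zeroth-Order Estimators

**Lemma A.2 (Directional second moments).** *Let each $\psi(\cdot;\omega)$ be locally Lipschitz. Let $A(u;\omega)$ be the difference quotient in (2). Then*
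$$\mathbb E[A^2uu^\top]\preceq6\,\mathbb E\|\nabla\psi(\mu u;\omega)\|^2\,I.$$

*Proof.* Fix $\omega$. The function $A$ is odd in $u$, and $\mathbb E\|\nabla A\|^2\le\mathbb E\|\nabla\psi(\mu u)\|^2$. By symmetric truncation and monotone convergence, we may assume $A$ is bounded. The Poincaré inequality gives $\mathbb EA^2\le\mathbb E\|\nabla A\|^2$.

For a unit vector $w$, let $\zeta=\langle w,u\rangle$. Integration by parts gives
$$\mathbb E[A^2\zeta^2]=\mathbb EA^2+2\mathbb E[A\zeta\,\partial_wA]\le\mathbb EA^2+\tfrac12\mathbb E[A^2\zeta^2]+2\mathbb E\|\nabla A\|^2.$$
Rearrange and average over $\omega$. ∎

The next lemma isolates the part of the estimation error that grows with the dimension.

**Lemma A.3 (Gaussian decomposition).** *Let each $\psi(\cdot;\omega)$ have a $\Lambda$-Lipschitz gradient on a space of dimension at most $m$. Put $\gamma=\nabla\psi(0;\omega)$ and $V=\mathbb E\|\gamma\|^2$. On an enlarged probability space,*
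$$\widehat\nabla_b\psi=\mathbb E\gamma+\eta+\theta+sZ,$$
*where $Z$ is standard Gaussian and independent of the scalar $s\ge0$, and*
$$\mathbb E\eta=0,\qquad \mathbb E\|\eta\|^2\le\frac{4V}b,\qquad \mathbb Es^2=\frac Vb,\qquad \mathbb E\|\theta\|^2\le\frac{4\Lambda^2\epsilon^2}m.$$

*Proof.* Replacing the $j$th quotient by $\langle\gamma_j,u_j\rangle$ changes it by at most $\Lambda\mu\|u_j\|^2/2$. Call the resulting vector error $\theta$. Its bound follows from $\mathbb E\|u_j\|^6\le15m^3$ and $\mu=\epsilon/m^2$.

Write $\gamma_j=\|\gamma_j\|w_j$ with $\|w_j\|=1$, and let $\zeta_j=\langle w_j,u_j\rangle$. Draw independent standard normal variables $\zeta_j'$, and set $u_j'=u_j+(\zeta_j'-\zeta_j)w_j$. The vectors $u_j'$ are independent standard Gaussians, independent of all pairs $(\omega_j,\zeta_j)$. We have
$$\langle\gamma_j,u_j\rangle u_j=\zeta_j(\zeta_j-\zeta_j')\gamma_j+\|\gamma_j\|\zeta_ju_j'.$$
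The first term has mean $\mathbb E\gamma$ and second moment $4V$. Its centered average is $\eta$.

Given all $(\omega_j,\zeta_j)$, the average of the second terms has law $\mathcal N(0,s^2I)$, where $s^2=b^{-2}\sum_j\|\gamma_j\|^2\zeta_j^2$. Dividing by $s$ defines $Z$. If $s=0$, take a fresh Gaussian. ∎

We never need $Z$ to be independent of $\eta$ or $\theta$.

### A.3 Proof of Theorem 5.3

Fix $z$. We control the auxiliary iterates in the norm $\|v\|_\Sigma^2=v^\top\Sigma v$, where
$$\Sigma=\mathbb E\big[M(z+\mu u;\omega)^\top M(z+\mu u;\omega)\big]+I/m.$$
By (1), $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\le Cd$.

*One estimate.* We have
$$\nabla\chi_{z,v}(w;\omega)=\nabla F(z+w;\omega)-\int_0^1M(z+w+t\nu\hat v;\omega)v\,dt.$$
The laws of $\mu u+t\nu\hat v$ and $\mu u$ are within total variation distance $\nu/\mu=1/m$. Since $\|Mv\|\le3L\|v\|$, it follows that
$$\mathbb E\|\nabla\chi_{z,v}(\mu u;\omega)\|^2\le C(1+\|v\|_\Sigma^2).\tag{6}$$

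Average (2) over $\omega$ and integrate by parts in $u$. Since the population maps $\nabla f$ and $M$ are Lipschitz, the mean estimate differs from $\nabla f(z)-M(z)v$ by at most
$$C(\mu\sqrt m+\nu)(1+\|v\|)\le C\epsilon(1+\|v\|_\Sigma).$$

Let $Q=1+\max_{j\le N}\mathbb E\|v_j\|_\Sigma^2$, which is finite by induction. For $j\le N$, Lemma A.2 lets us write
$$\widehat\nabla_{b_j}\chi_{z,v_j}=\nabla f-Mv_j+\theta_j+\zeta_j.$$
Here $\mathbb E\|\theta_j\|^2\le C\epsilon^2Q$, and the $\zeta_j$ are martingale differences with $\mathbb E\zeta_j\zeta_j^\top\preceq CQI/b_j$.

*The recursion.* With $P=I-\beta H(z)$, we have $v_j-v^\circ=\pi_j+\sigma_j$, where
$$\pi_j=-P^jv^\circ+\beta\sum_{i<j}P^{j-1-i}(\theta_i)_y,\qquad \sigma_j=\beta\sum_{i<j}P^{j-1-i}(\zeta_i)_y.$$
Since $\|P\|\le\rho$ and $b_i\ge b\rho^{N-i}$,
$$\mathbb E\|\pi_j\|^2\le C(\rho^{2j}+\epsilon^2Q),\qquad \mathbb E\sigma_j\sigma_j^\top\preceq\frac{CQ\rho^{j-N}}b\,I.$$
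Using $\operatorname{tr}\Sigma\le Cd$ and $d\rho^{-N}/b\le2/C_b$, we obtain
$$Q\le C+C(\epsilon^2+1/C_b)Q.$$
Thus $Q\le C$ for small $\epsilon$ and large $C_b$. At $j=N$, the bound $\|J\|_F^2\le Cd$ now gives
$$\mathbb E\|v_N\|_\Sigma^2\le C,\qquad \mathbb E\|J(v_N-v^\circ)\|^2\le C(\epsilon^2+d/b)\le C\epsilon.\tag{7}$$

*The output.* We have $h-\mathcal H(z)=-J(v_N-v^\circ)+(\theta_N+\zeta_N)_x$. Since $\mathbb E\|(\zeta_N)_x\|^2\le Cp/b\le C\epsilon$, the theorem follows. ∎

### A.4 Proof of Theorem 5.4

*Proof strategy.* We subtract the accumulated Gaussian noise from the lower iterate and show that the remainder contracts. We then close a system of inequalities between this remainder, the tracker variance and the outer movement. Until $C_b$ and $\alpha\le1$ are fixed below, constants do not depend on them. Sums over $k$ run from $0$ to $K-1$.

**A capped process.** Apply Lemma A.3 to $\psi_k$, conditionally on the past, with $\Lambda=4L$. This gives $V_k,\eta_k,\theta_k,s_k,Z_k$.

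For the analysis, run the algorithm with $s_kZ_k$ replaced by $\hat s_kZ_k$, where $\hat s_k=\min\{s_k,1\}$. All variables below refer to this capped process. It agrees with the actual process unless some $s_k$ exceeds $1$. All second moments below are finite by induction.

Write $z_k=(x_k,y_k)$, $y_k^*=y^*(x_k)$ and $e_k=e(x_k,y_k-y_k^*)$. Define
$$\mathsf V=\sum_k\mathbb EV_k,\qquad \mathsf E=\sum_k\mathbb Ee_k^2,\qquad \mathsf X=\sum_k\mathbb E\|x_{k+1}-x_k\|^2.$$

**Tracker error.** Telescoping gives $a_k=\nabla_y\ell(z_k)+R_k+\Gamma_k$, where
$$R_k=\sum_{j\le k}(1-\delta)^{k-j}(\eta_j+\theta_j),\qquad \Gamma_k=\sum_{j\le k}(1-\delta)^{k-j}\hat s_jZ_j.$$
The $\eta_j$ are martingale differences, and $\mathbb E\|\theta_j\|^2\le C\epsilon^2$. Therefore
$$\sum_k\mathbb E\|R_k\|^2\le\frac{8\mathsf V}{b\delta}+\frac{CK\epsilon^2}{\delta^2}\le C(1+\mathsf V/C_b).\tag{8}$$

**Gaussian part of the model.** Set $W_0=0$ and $W_{k+1}=(1-\beta\lambda)W_k-\beta\Gamma_k$. Then
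$$W_k=-\sum_{j<k}c_{k-1-j}\hat s_jZ_j,\qquad c_t=\beta\sum_{l=0}^t(1-\beta\lambda)^l(1-\delta)^{t-l}.$$
Young's convolution inequality gives $\sum_tc_t^2\le1/(\lambda^2\delta)\le L^2/\delta$. Thus $T_k:=\sum_{j<k}c_{k-1-j}^2\hat s_j^2$ satisfies
$$T_k\le\frac{L^2}\delta,\qquad \sum_k\mathbb ET_k\le\frac{L^2\mathsf V}{b\delta}.\tag{9}$$
Each $Z_j$ is independent of $s_j$ and the preceding history taken together. Also, $\|x_k\|\le B/\epsilon$. Lemma 5.2 therefore applies and gives
$$\sum_k\mathbb Ee(x_k,W_k)^2\le C\Big(K\epsilon+\frac{d\,\mathsf V}{b\delta^2}\Big)\le C(1+\mathsf V/C_b).\tag{10}$$

**Remainder of the model.** Let $\Delta_k=y_k-W_k-y_k^*$. Since $\lambda y_k^*+\nabla_y\ell(x_k,y_k^*)=0$,
$$y_{k+1}-W_{k+1}-y_k^*=(I-\beta\bar H_k)\Delta_k-\beta\big[\nabla_y\ell(x_k,y_k^*+W_k)-\nabla_y\ell(x_k,y_k^*)\big]-\beta R_k.$$
Here $\bar H_k$ is the average of $H(x_k,\cdot)$ over the segment from $y_k^*+W_k$ to $y_k$. Hence
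$$\|\Delta_{k+1}\|\le\rho\|\Delta_k\|+e(x_k,W_k)+\|R_k\|+C\|x_{k+1}-x_k\|.\tag{11}$$
We also have $\|\Delta_0\|\le L$ and $e_k\le e(x_k,W_k)+C\|\Delta_k\|$. Unroll (11), apply Young's convolution inequality, and use (8) and (10). This gives
$$\mathsf E+\sum_k\mathbb E\|\Delta_k\|^2\le C(1+\mathsf X+\mathsf V/C_b).\tag{12}$$

**Tracker variance.** For $k\ge1$, $\sqrt{V_k}$ is the $L^2$ norm over $\omega$ of
$$\nabla_y\ell(z_k;\omega)-(1-\delta)\nabla_y\ell(z_{k-1};\omega).$$
Replacing both lower iterates by the exact solutions changes this norm by at most $e_k+e_{k-1}$. The map $x\mapsto\nabla_y\ell(x,y^*(x);\cdot)$ is bounded and Lipschitz in $L^2$. Therefore
$$\sqrt{V_k}\le e_k+e_{k-1}+C\|x_k-x_{k-1}\|+C\delta.$$
Since $V_0\le C$, we get $\mathsf V\le C(1+\mathsf E+\mathsf X)$. Insert (12) and fix $C_b$ large enough to absorb $\mathsf V/C_b$. Then
$$\mathsf V+\mathsf E+\sum_k\mathbb E\|\Delta_k\|^2\le C(1+\mathsf X).\tag{13}$$

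**Outer descent.** The projection in Algorithm 2 cannot increase the distance to $\nabla\Phi(x_k)$. By Theorem 5.3 and (3),
$$\mathbb E\|h_k-\nabla\Phi(x_k)\|^2\le C(\epsilon+\mathbb Ee_k^2).$$
If $\alpha\operatorname{Lip}(\nabla\Phi)\le1/2$, smoothness gives
$$\Phi(x_{k+1})\le\Phi(x_k)-\frac\alpha2\|\nabla\Phi(x_k)\|^2-\frac\alpha4\|h_k\|^2+\frac\alpha2\|h_k-\nabla\Phi(x_k)\|^2.$$
Summing and using (13),
$$\sum_k\mathbb E\|\nabla\Phi(x_k)\|^2+\frac{\mathsf X}{2\alpha^2}\le\frac{2L}\alpha+C_3(1+\mathsf X).$$
Fix $\alpha$ so that also $\alpha^2\le1/(4C_3)$. Then the gradient sum, $\mathsf X$, and the left side of (13) are all at most $C$.

For a fixed unit vector $u$, we have $\mathbb E\langle u,W_k\rangle^2=\mathbb ET_k$. Equations (9) and (13) give $\sum_k\mathbb E\langle u,y_k-y_k^*\rangle^2\le C$. Dividing by $K$ proves both claims for the capped process.

**Removing the cap.** The two processes differ with probability at most $\sum_k\mathbb Es_k^2=\mathsf V/b\le C\epsilon$. The quantities in the theorem are bounded by $B^2$ and $1$, respectively. Both claims therefore hold for the actual process. ∎

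**Proof of Corollary 5.5.** Run Algorithm 2 with $c\epsilon$ in place of $\epsilon$. One iteration uses at most $4b+6\sum_{j\le N}b_j=O(b)$ queries, in $N+2$ batches. Each batch takes $D$ rounds, and each quotient crosses each edge at most twice. Each quotient is assigned to a uniformly random agent. ∎

## B Removing the Upper-Level Dimension

Assume Assumption 3.5, so that (1) holds with $d=r$. Appendix A used $d\ge p$ only for the net in Lemma 5.2 and for the last step of Theorem 5.3. Thus Lemma 5.1, equations (6)–(7), and Lemma 5.2 for any deterministic $X$ all hold with $d=r$.

> **Algorithm 3.** Set $b=\lceil C_br/\delta^3\rceil$ and $x_0=0$. For $k=0,\dots,K-1$:
>
> 1. Set $y^0=0$. For $j<N$, set $y^{j+1}=(1-\beta\lambda)y^j-\beta\,\widehat\nabla_{b_j}\ell(x_k,y^j+\cdot\,)$.
> 2. Let $h_k$ be the output of Algorithm 1 at $(x_k,y^N)$, and set $x_{k+1}=x_k-\alpha h_k$.
>
> Return $x_k$ for a uniformly random $k<K$.

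**Proof of Theorem 5.6.** Condition on $x_k=x$.

*Inner loop.* Apply Lemma A.3 at each inner step, and cap $s_j$ at $1/\delta$ as in Appendix A.4. Define $W_0=0$,
$$W_{j+1}=(1-\beta\lambda)W_j-\beta\hat s_jZ_j,\qquad \Delta_j=y^j-W_j-y^*(x),$$
and put $e_j=e(x,y^j-y^*(x))$. Let $\bar V=\max_{j<N}\mathbb EV_j<\infty$.

The sum of squared coefficients of $W_j$ is at most $1/\epsilon$ and has mean at most $C\bar V\rho^{j-N}/b$. By Lemmas 5.2 and A.3, both $\mathbb Ee(x,W_j)^2$ and $\mathbb E\|\eta_j+\theta_j\|^2$ are at most
$$C\epsilon\big(1+\rho^{j-N}\bar V/C_b\big).$$
As in (11), $\|\Delta_{j+1}\|\le\rho\|\Delta_j\|+e(x,W_j)+\|\eta_j+\theta_j\|$. Minkowski's inequality yields
$$\mathbb Ee_j^2\le C\big(\rho^{2j}+\epsilon+\epsilon\rho^{j-N}\bar V/C_b\big).$$
Since $V_j\le C(1+e_j^2)$ and $\epsilon\rho^{-N}\le2$, a large $C_b$ gives $\bar V\le C$. Hence $\mathbb Ee_N^2\le C\epsilon$.

The cap is used with probability at most $\epsilon\sum_j\bar V/b_j\le C\epsilon$. Since $\mathcal H$ is bounded, (3) gives, for the actual inner loop,
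$$\mathbb E\|\mathcal H(x,y^N)-\nabla\Phi(x)\|^2\le C\epsilon.\tag{14}$$

*Outer direction.* Apply Lemma A.3 to the last estimate of Algorithm 1, conditionally on $z=(x,y^N)$ and $v_N$. Here $\Lambda=C(1+\|v_N\|)$, so $\Lambda^2/m\le C(1+\|v_N\|_\Sigma^2)$. By (6) and Lipschitz continuity of $\nabla\chi_{z,v_N}$, also $V\le C(1+\|v_N\|_\Sigma^2)$. The mean gradient at zero is within $C\nu\|v_N\|$ of $\nabla f-Mv_N$.

Take the $x$-block and use (7) and (14). We obtain
$$h_k=\nabla\Phi(x)+\zeta+sZ,\qquad \mathbb E\|\zeta\|^2\le C\epsilon,\qquad \mathbb Es^2\le C\delta^3/r,\tag{15}$$
where $Z\sim\mathcal N(0,I_p)$ is independent of $s$.

*A potential with controlled trace.* Let $\delta\le1/(2L^2)$. For $0\le t\le\delta$, put $U_t(x)=\min_y(g+tf)(x,y)$, and let $y_t$ be the minimizer. Then $\|y_t-y^*(x)\|\le Ct$. Define $\widetilde\Phi=(U_\delta-U_0)/\delta$.

Implicit differentiation gives the following identities, with the right sides evaluated at $(x,y_t)$:
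$$\partial_tU_t=f,\qquad \partial_t\nabla U_t=\nabla_xf-(J+t\nabla^2_{xy}f)(H+t\nabla^2_{yy}f)^{-1}\nabla_yf.$$
Therefore $|\widetilde\Phi-\Phi|\le C\delta$ and $\|\nabla\widetilde\Phi-\nabla\Phi\|\le C\delta$.

Furthermore, $\nabla^2U_t=A_{xx}-A_{xy}A_{yy}^{-1}A_{yx}$, where $A=\nabla^2(g+tf)(x,y_t)$. The blocks $A_{xx}$ and $A_{xy}$ have trace norm at most $Cr$. The matrices $A$ and $A_{yy}^{-1}$ are bounded, and they change by at most $C\delta$ in spectral norm between $t=0$ and $t=\delta$. Thus
$$\|\nabla^2\widetilde\Phi\|\le C,\qquad \|\nabla^2\widetilde\Phi\|_*\le Cr/\delta.$$

*Descent.* Let $x'=x-\alpha sZ$. Apply Lemma A.1 to $\widetilde\Phi$, conditionally on $s$, and use (15):
$$\mathbb E\widetilde\Phi(x')\le\widetilde\Phi(x)+C\alpha^2\epsilon,\qquad \mathbb E\|\nabla\widetilde\Phi(x')-\nabla\Phi(x)\|^2\le C\epsilon.$$
Now $x_{k+1}=x'-\alpha(\nabla\Phi(x)+\zeta)$. For a small constant $\alpha$, smoothness of $\widetilde\Phi$ and Young's inequality give
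$$\mathbb E\widetilde\Phi(x_{k+1})\le\widetilde\Phi(x)-\frac\alpha2\|\nabla\Phi(x)\|^2+C\alpha\epsilon.$$
Summing over $k$ yields $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon$.

The method uses $O(Kb)=O(r\epsilon^{-5/2})$ queries in $O(KN)$ batches. Rescaling $\epsilon$ completes the proof. ∎

## C Proofs of the Lower Bounds

Auxiliary notation in this appendix is local, and constants in the construction are absolute.

### C.1 Learning a Hidden Direction

**Lemma C.1.** *Let $a$ be uniform on the unit sphere of $\mathbb R^q$. Suppose each of $w_1,\dots,w_k$ is chosen using independent randomness and the earlier inner products $\langle a,w_l\rangle$. Let $P$ be the orthogonal projection onto their span. Then $\mathbb E\|Pa\|^2\le k/q$.*

*Proof.* Assume $k\le q$ and condition on the independent randomness. Apply Gram–Schmidt, adding an arbitrary new direction whenever a vector depends on its predecessors. This gives orthonormal $e_1,\dots,e_k$, each determined by the earlier coordinates $\langle a,e_l\rangle$.

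Given the first $i$ coordinates, the remaining component of $a$ is uniform on a sphere in the orthogonal complement. Thus $\Sigma_i=\sum_{l\le i}\langle a,e_l\rangle^2$ satisfies
$$\mathbb E\Sigma_{i+1}=\mathbb E\Sigma_i+\frac{1-\mathbb E\Sigma_i}{q-i}.$$
It follows that $\mathbb E\Sigma_k=k/q$. ∎

**Proof of Proposition 5.8.** Take $a$ uniform. Then $y^*=a$, and a query reveals one inner product. Apply Lemma C.1 to the $Q$ queries and the output. Since $\|\hat y-a\|^2\ge1-\|Pa\|^2$, the bound holds on average over $a$. ∎

### C.2 Proof of Theorem 5.7

*Proof strategy.* The outer objective has about $1/\delta$ stages. At the start of each stage, the descent direction appears only in a term of size $\delta^3$ in the lower objective. A query can see this term only after learning enough about a new lower-level direction.

**Construction.** In this proof, set
$$\delta=3\sqrt\epsilon,\qquad T=\lfloor1/\delta\rfloor,\qquad R=C_0\sqrt T,\qquad \varrho^2=\max\{1,q\delta^3/r\},$$
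where $C_0$ is a large constant. Fix smooth functions with bounded derivatives as follows:

- $S$ equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and takes values in $(0,1)$ in between. Put $\bar S=1-S$.
- $\varphi$ is nondecreasing, $|\varphi|\le3$, and $\varphi(s)=s$ on $[-2,2]$.
- $\psi$ is supported in $[-3,3]$, and $\psi(s)=s$ on $[-2,2]$.

Define $\eta$ by $\eta(0)=0$ and
$$\eta'(s)=-\delta\,S\big(|s|/(2\delta)\big)\,\bar S(s/2).$$
Then $\eta=0$ on $[-\delta,\delta]$, $\eta\ge-2\delta$, $-\delta\le\eta'\le0$ and $|\eta''|\le C$. Also, $\eta'(s)=-\delta$ whenever $s\le1$ and $|s|\ge2\delta$.

For $t\in\mathbb R^T$, define the gates
$$\Gamma_j(t)=\bar S(2t_j)\,\bar S\Big(\sum_{i<j}\bar S(t_i)\Big).$$
They have three properties.

1. If $t_i\le\frac12$ for some $i<j$, then $\Gamma_j=0$. Since $\Gamma_j>0$ requires $t_j<\frac12$, at most one gate is nonzero at any point.
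2. On $\{t_j\le\frac14\}$, the gate $\Gamma_j$ depends only on $t_1,\dots,t_{j-1}$. It equals $1$ there if these coordinates are all at least $1$.
3. All derivatives of $\Gamma_j$ vanish where $\Gamma_j=0$, and $\|\nabla\Gamma_j\|,\|\nabla^2\Gamma_j\|\le C$ everywhere.

For the last property, note that $(\bar S')^2\le C\bar S$, because $\bar S\ge0$ has bounded second derivative. Where $\Gamma_j>0$, the inner sum is less than $1$, so its gradient is bounded. Its Hessian is diagonal and bounded.

Take orthonormal $u_1,\dots,u_T\in\mathbb R^p$ and unit vectors $a_1,\dots,a_T\in\mathbb R^q$. Put
$$\pi(x)=\bar S\big(\|x\|^2/(4R^2)\big)x,\qquad t_j=\langle u_j,\pi(x)\rangle,\qquad w(x)=\frac{\delta R}4\sqrt{R^2+\|x\|^2}.$$
The map $\pi$ is the identity on the ball of radius $R$. It satisfies $\|\pi\|\le2R$, and its first two derivatives are bounded independently of $R\ge1$.

The instance is $g=\frac12\|y\|^2+\ell$, where
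$$\ell=-\sum_j\Gamma_j\langle a_j,y\rangle-\delta^3\,\bar S\Big(\frac{\|y\|^2}{9\varrho^2}\Big)\sum_jS(\Gamma_j)\,\varphi\Big(\frac{t_j}\delta\Big)\,\psi\Big(\frac{\langle a_j,y\rangle-\Gamma_j}\delta\Big),\tag{16}$$
together with
$$f=w(x)+\sum_j\eta(t_j)-\sum_jS(\Gamma_j)\,\psi\big(\langle a_j,y\rangle-\Gamma_j\big).\tag{17}$$

**Regularity.** At any point, at most one index contributes to the gated sums or their derivatives. The first sum in (16) contributes nothing to $H$, and contributes a bounded Lipschitz term to $J$.

For the second term in (16), each derivative of order $k\le3$ with at most two differentiations in $x$ has operator norm $O(\delta^{3-k})$. Hence $H$ and $J$ are bounded and Lipschitz, and $H\succeq I/2$ for small $\delta$.

More precisely,
$$\nabla^2_{yy}\ell=\kappa I+A,\qquad |\kappa|\le\frac{C\delta^3}{\varrho^2}\le\frac{Cr}q,\qquad \operatorname{rank}A\le2,\qquad \|A\|\le C\delta.\tag{18}$$
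Its trace norm is therefore at most $Cr$. The function $f$ has bounded first and second derivatives, and $\nabla^2_{yy}f$ has rank at most one.

Direct substitution shows that $\nabla_yg$ vanishes at
$$y^*(x)=\sum_j\big[\Gamma_j+\delta^2S(\Gamma_j)\varphi(t_j/\delta)\big]a_j.$$
Indeed, this point has norm at most $2$, so the radial cutoff equals $1$ nearby. The active argument of $\psi$ has absolute value at most $3\delta$. Consequently,
$$\Phi(x)=w(x)+\sum_j\eta(t_j)-\delta^2\sum_jS(\Gamma_j)^2\varphi(t_j/\delta).$$
In particular, $\Phi(0)-\inf\Phi\le2\delta T+6\delta^2\le C$. Assumptions 3.2–3.4 hold with $\lambda=1$ and an absolute constant $L_0$.

**The gradient is large until the last stage.** We claim that
$$t_T(x)<1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\delta/2.\tag{19}$$
If $\|x\|\ge R$, then $\|\nabla w\|\ge\delta R/6$, whereas $\|\nabla(\Phi-w)\|\le C\delta\sqrt T$ with $C$ independent of $C_0$. A large $C_0$ settles this case.

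If $\|x\|<R$, let $j$ be the first index with $t_j<1$. Since $\nabla w$ is a multiple of $x$ with coefficient in $(0,\delta/4]$,
$$\langle u_j,\nabla\Phi\rangle\le\frac\delta4+\eta'(t_j)-\delta S(\Gamma_j)^2\varphi'(t_j/\delta)+C\delta^2.$$
Both middle terms are nonpositive. If $|t_j|\ge2\delta$, the first equals $-\delta$. Otherwise $\Gamma_j=1$, and the second equals $-\delta$. This proves (19) for small $\delta$.

**A simulated interaction.** Draw the frame $(u_j)$ uniformly. Draw the $a_j$ uniformly and independently. Consider an algorithm making
$$Q\le\frac{Tq}{2304\varrho^2}$$
queries, each of which returns both $f$ and $g$.

The simulation starts in stage $1$. A query $(x,y)$ made in stage $j$ *completes* that stage if
$$\|y\|\le3\varrho\quad\text{and}\quad\langle a_j,y\rangle\ge\tfrac14.$$
The simulation answers with (16)–(17), deleting all summands with index above $j$. If the query does not complete the stage, it also replaces $t_j$ by $0$. After stage $T$ is completed, answers are exact.

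Call a query or the output *exceptional* if $|t_i(x)|>\delta$ for some stage $i$ not completed before that point is chosen.

A nonexceptional query in stage $j$ receives the true answer. Indeed, $\eta(t_i)=0$ for $i\ge j$, the gates above $j$ vanish, and $\Gamma_j$ does not depend on $t_j$. The only remaining dependence on $t_j$ is in the second term of (16). That term vanishes unless $\|y\|\le3\varrho$ and $\langle a_j,y\rangle\ge\frac12-3\delta\ge\frac14$, in which case the query completes the stage.

**Exceptional points are unlikely.** When $k$ stages are complete, the simulated history depends on the frame only through $u_1,\dots,u_k$. Given this history and these vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $p/2$.

For a uniform unit vector $u\in\mathbb R^l$ and a fixed unit vector $v$, the spherical cap bound is $\Pr(|\langle u,v\rangle|>s)\le2e^{-ls^2/2}$. Since $\|\pi(x)\|\le2R$, an exceptional point occurs with probability at most
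$$2(Q+1)T\exp\Big(-\frac{p\delta^2}{16R^2}\Big)\le\frac14.$$
The last inequality uses $Q\le r/\delta^4$ and the assumed lower bound on $p$.

**Stages are expensive.** Let $n_0=\lfloor q/(1152\varrho^2)\rfloor$. At the start of stage $j$, the vector $a_j$ is uniform given the simulated history, the frame and the earlier $a_i$. During that stage, answers depend on $a_j$ only through the inner products $\langle a_j,y\rangle$.

Let $P$ project onto the span of the lower-level points in the first $n_0$ queries of the stage, padding with zeros if there are fewer. Completion within those queries requires $\|Pa_j\|\ge1/(12\varrho)$. By Lemma C.1 and Markov's inequality, this has probability at most $144\varrho^2n_0/q\le1/8$.

By Markov's inequality again, with probability at least $3/4$ fewer than $T/2$ stages are completed this quickly. On that event, completing all stages takes more than $T(n_0+1)/2\ge Q$ queries.

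Thus, with probability at least $1/2$, no exceptional point occurs and stage $T$ is not completed. The real and simulated interactions then agree, and $|t_T(\hat x)|\le\delta$. By (19),
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\delta^2/8>\epsilon.$$
Some fixed instance attains this average. Finally, $Tq/\varrho^2=T\min\{q,r/\delta^3\}$, which has the order stated in the theorem. ∎

### C.3 Proof of Corollary 5.9

Corollary 5.5 gives the upper bound, and Theorem 5.7 gives $\Omega(r\epsilon^{-2})$.

For the other term, we use the basic global lower bound of Xia & Yuan (2026), with their parameters set to one. It concerns $1$-smooth finite averages on $\mathbb R^p$ whose initial gap and mean squared sample Lipschitz constant are at most $1$. For small $\varepsilon$ and $p\ge C\varepsilon^{-2}\log(2+\varepsilon^{-4})$, finding a point with gradient norm at most $\varepsilon$, with probability $2/3$, requires $\Omega(p\varepsilon^{-4})$ sample values. This holds even with arbitrary sample reuse.

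Use such a function as $f(x)$, with $g=\frac12\|y\|^2$. The resulting instance satisfies Assumptions 3.2–3.4. Markov's inequality with $\varepsilon=\sqrt{3\epsilon}$ gives $\Omega(p\epsilon^{-2})$.

For the Schatten statement, Hölder's inequality gives Assumption 3.4 with $r=q^{1-1/s}$, which yields the upper bound. By (18), the loss Hessian of the hard instance has Schatten $s$-norm at most $C(1+rq^{1/s-1})\le C$. Its upper Hessian in $y$ is bounded and has rank at most one. Both lower-bound families therefore belong to the Schatten class. ∎

## D Limitations and Future Work

**Assumptions.** The upper bounds require strong convexity, bounded lower solutions, a known ridge coefficient and sample reuse. The trace bound must hold globally, because the iterates can be far from the solution. We have not optimized the dependence on $L$, which includes the conditioning.

**Resources that still depend on the dimension.** Our guarantees concern queries, rounds and transmitted real numbers. Each agent still stores $O(p+q)$ numbers for its iterates and spends $O(p+q)$ arithmetic operations on every direction, including those evaluated by other agents. The difference radii shrink polynomially in $p+q$, and we assume exact evaluations and a fixed graph.

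**Optimality.** The query bound is shown to be optimal only in the dimension range of Corollary 5.9. The best accuracy dependence for small $p$ remains open here. We do not claim that the round bound, or the exponent $5/2$ in Theorem 5.6, is optimal.
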